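\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\newcommand{\cP}{\mathcal P}
\newcommand{\ind}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Estimating log odds without bias and with guaranteed accuracy under unknown dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sequential estimator is constructed for the log odds $\log(p/(1-p))$ of a stationary binary sequence whose dependence structure is unknown. It is exactly unbiased for every ergodic sequence in which the length of the initial run has a finite logarithmic moment, and no moment of smaller order suffices. The same holds for the odds, with the first moment. To study accuracy, the number $S_n$ of successes in $n$ observations is assumed to satisfy $\|S_n-np\|_s\le K(np(1-p))^H$ whenever $np(1-p)\ge1$, where $s\ge2$ and $1/2\le H<1$. For $K$ large enough, an unbiased estimator of the log odds with finite average sample size and with variance bounded over this class exists if and only if $H<\min\{3/4,\,1-1/s\}$. Under this condition the proposed estimator can meet any target variance, for all $p$ at once. If the observations happen to be independent, its efficiency with respect to Wolfowitz's bound tends to $1$, uniformly in $p$, as the target decreases.
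\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $X_1,X_2,\ldots$ be a stationary sequence of binary observations with $\Pr[X_i=1]=p\in(0,1)$, and let $q=1-p$. The \emph{odds} are $\gamma=p/q$ and the \emph{log odds} are $\phi=\log\gamma$. For independent, identically distributed (i.i.d.)\ observations, \citet{Mendo24} gave sequential estimators of both parameters that combine three properties. They have no bias. Their variance (relative variance, for $\gamma$) is below a chosen target for every $p$. Their average sample size is close to the lower bound of \citet{Wolfowitz47}. For the log odds, a variance below $1/(r-5/4)$ is obtained from $r/(pq)$ observations on average.

Those estimators rest on the negative binomial distribution, and hence on independence. The cited paper ends by raising the case of exchangeable or Markov observations, for which it anticipates bias. The case matters in practice: transmission errors come in bursts, simulation output is autocorrelated, and a correct model for the dependence is seldom available. The purpose of the present paper is to find out how much of the three properties can be kept when no such model is assumed.

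Unbiasedness turns out to need very little. Let $\nu$ be the length of the initial run, so that $X_1=\cdots=X_\nu\ne X_{\nu+1}$. The estimator defined in Section~\ref{sec:unbiased} is exactly unbiased for $\phi$ under every stationary ergodic law with $\E[\log\nu]<\infty$. Its version for $\gamma$ is unbiased whenever $\E[\nu]<\infty$. No mixing rate is involved, and neither moment can be replaced by one of smaller order.

A guarantee on accuracy requires a quantitative assumption, which will be placed only on the fluctuations of $S_n=X_1+\cdots+X_n$. Write $\|Y\|_s=\E[|Y|^s]^{1/s}$. For $K\ge1$, $s\ge2$ and $1/2\le H<1$, let $\cP(K,s,H)$ be the class of all stationary binary laws, with any $p\in(0,1)$, such that
\begin{equation}
\label{eq:class}
\|S_n-np\|_s\le K(npq)^H\quad\text{for all $n$ with $npq\ge1$.}
\end{equation}
The value $H=1/2$ corresponds to short memory, and larger values allow long memory with Hurst exponent $H$. By Rosenthal's inequality, all i.i.d.\ laws belong to one class $\cP(K,4,1/2)$. By its extension to $\rho$-mixing sequences \citep{Shao95}, the same is true of all sequences whose mixing coefficients are bounded by a given $\rho(n)$ with $\sum_k\rho(2^k)^{1/2}<\infty$. This includes the two-state Markov chains \citep{Lindqvist78} whose correlation is bounded away from $\pm1$.

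The main result is that, for $K$ large enough, the log odds have an unbiased estimator with finite average sample size and with variance bounded over $\cP(K,s,H)$ if and only if
\begin{equation}
\label{eq:threshold}
H<\min\{3/4,\ 1-1/s\}.
\end{equation}
When \eqref{eq:threshold} holds, unbiasedness costs nothing to first order. Up to a negligible term, and uniformly over the class, the error of the proposed estimator is the linearized error of a sample mean whose size has been chosen with knowledge of $p$ (Section~\ref{sec:accuracy}). When \eqref{eq:threshold} fails, no variance target can be guaranteed, however large, even among two-state hidden Markov models (Section~\ref{sec:limits}). In particular, a bound on the variance inflation $\Var[S_n]/(npq)$ is not enough, whereas the corresponding bound on any moment of order $s>2$ is.

Earlier work falls into two groups. The first assumes independence. It includes inverse binomial sampling \citep{Haldane45,DeGroot59}, its use for log-likelihoods \citep{Opheusden20}, and the extensions of \citet{Mendo24} to two populations \citep{Mendo25,Mendo26}. It also includes unbiased estimators of smooth functions of a mean \citep{Lee19,Chopin24,Koskela25}. The second group allows dependence. Stopping rules for simulation output \citep{Glynn92} are valid asymptotically, for a fixed law. The unbiased methods of \citet{Glynn14}, \citet{Jacob20}, \citet{Kahale22} and \citet{Wang23} need to simulate coupled copies of a Markov chain. \citet{Blanchet19} treat steady-state means of regenerative processes, for which i.i.d.\ cycles can be identified. None of these methods gives exact unbiasedness and a uniform guarantee from one observed trajectory with unknown dependence.

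Several known devices are used below. Random truncation of a telescoping series is due to \citet{McLeish11} and \citet{Rhee15}. The comparison of a sample with its two halves is taken from \citet{Blanchet15}; see also \citet{Blanchet19}. That debiasing can be asymptotically free for independent replications was shown by \citet{Vihola18}. The sign argument in the proof of Theorem~\ref{th:unbiased} is familiar from subadditive ergodic theory \citep{Kingman68}. The new element in the construction is a correction that finds the unknown time scale $1/(pq)$ from the data without disturbing the identities that stationarity provides.

Some notation is needed. A \emph{sequential estimator} consists of a stopping time $N\ge1$ and an estimate computed from $X_1,\ldots,X_N$. Both may depend on a uniform variable $U\in(0,1)$, independent of the observations. Calling it unbiased includes that $N<\infty$ almost surely and that the estimate is integrable. For an interval of integers $I=(j,j+n]$, let $|I|=n$, let $\bar X(I)$ be the proportion of successes in $I$, and put
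\begin{equation}
m(I)=|I|\,\bar X(I)\,(1-\bar X(I)).
\end{equation}
If $I$ contains $n_1$ successes and $n_0$ failures, then $m(I)=n_0n_1/(n_0+n_1)$. Hence $m(I)$ does not decrease when $I$ is enlarged, and $m(I)\ge\min\{n_0,n_1\}/2$. By concavity, $\E[m(I)]\le|I|pq$. Lastly, $\bar X_\infty$ denotes the almost sure limit of $S_n/n$.

\section{Unbiased estimation of odds and log odds}
\label{sec:unbiased}

Both parameters are written as $\theta=g(p)$, and each is paired with a function $w$:
\begin{equation}
g(y)=\log\frac y{1-y},\quad w(n)=\log n;\qquad\text{or}\qquad g(y)=\frac y{1-y},\quad w(n)=n.
\end{equation}
For an interval containing both symbols, let $F(I)=g(\bar X(I))$. The estimator has two parameters, $r\ge2$ and $L\ge2$. The first sets the accuracy. The second sets the scale $R=rL$ and the probability $\varepsilon=L^{-3/2}$ of a bias correction.

The starting point is a plug-in estimate with a sequentially chosen window. For each origin $i\ge0$, let
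\begin{equation}
N_i=\min\{n: m((i,i+n])\ge r\},\qquad f_i=F((i,i+N_i]).
\end{equation}
The sequence $(N_i,f_i)$ is stationary, and $i+N_i$ is non-decreasing in $i$. The estimate $f_0$ is biased in general.

To measure the bias, $F(I)$ is compared with the average $\bar f(I)=n^{-1}\sum_{i=j}^{j+n-1}f_i$, where $I=(j,j+n]$. Call $I$ \emph{active} if $m(I)\ge R$, and define
\begin{equation}
G(I)=\begin{cases}F(I)-\bar f(I)&\text{if $I$ is active,}\\0&\text{otherwise.}\end{cases}
\end{equation}
Let $I_k=(0,2^k]$. For $k\ge1$ its halves are $I_{k-1}$ and $I_k^*=(2^{k-1},2^k]$. Put
\begin{equation}
D_k=G(I_k)-\tfrac12G(I_{k-1})-\tfrac12G(I_k^*).
\end{equation}

The series $\sum_kD_k$ is truncated at random, with probabilities that depend on the data. Let $\psi(y)=1$ for $y\le1$ and $\psi(y)=y(1+\log y)^2$ for $y>1$, and let
\begin{equation}
\pi_k=\frac{\varepsilon}{\psi(m(I_{k-1})/R)},\qquad k\ge1.
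\end{equation}
Then $\varepsilon=\pi_1\ge\pi_2\ge\cdots>0$. Let $\kappa$ be the largest $k$ such that $U\le\pi_k$, with $\kappa=0$ if $U>\varepsilon$. The estimator is
\begin{equation}
\label{eq:estimator}
\hat\theta=f_0+\sum_{k=1}^{\kappa}\frac{D_k}{\pi_k},
\qquad
N=\begin{cases}N_0&\text{if }\kappa=0,\\2^\kappa+N_{2^\kappa}&\text{if }\kappa\ge1.\end{cases}
\end{equation}
The event $\kappa=k$ is determined by $U$ and the first $2^k$ observations, and all the $f_i$ with $i<2^k$ are known by time $2^k+N_{2^k}$. Thus $N$ is a stopping time and $\hat\theta$ can be computed at that time. The two versions of $\hat\theta$ are denoted by $\hat\phi$ and $\hat\gamma$.

\begin{theorem}
\label{th:unbiased}
For $r,L\ge2$ and any stationary binary sequence with $\E[w(\nu)]<\infty$, the sample size $N$ is almost surely finite, $\hat\theta$ is integrable, and
\begin{equation}
\E[\hat\theta]=\E[g(\bar X_\infty)].
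\end{equation}
In particular, $\E[\hat\theta]=\theta$ if $\bar X_\infty=p$ almost surely, as is the case for ergodic sequences.
\end{theorem}

\begin{proof}
For $c\ge2$, let $M_c=\min\{n:m((0,n])\ge c\}$ and $j=2\lceil c\rceil$. If $j$ disjoint subintervals of $(0,n]$ each contain both symbols, then $m((0,n])\ge c$. Taking subintervals of length $\lfloor n/j\rfloor$ gives
\[
\Pr[M_c>n]\le j\Pr[\nu\ge\lfloor n/j\rfloor]=j\Pr[j(\nu+1)>n].
\]
Consequently
\begin{equation}
\label{eq:Mc}
\E[w(2M_c)]<\infty\quad\text{for every }c.
\end{equation}
Thus every $N_i$ is finite, $m(I_k)\to\infty$ and $\pi_k\to0$ almost surely, so that $N<\infty$.

The estimate depends linearly on $g$. The log odds are the difference of $-\log(1-y)$ and $-\log y$, and the odds are convex. It therefore suffices to treat a \emph{convex} function $g$ on $(0,1)$ such that
\begin{equation}
\label{eq:growth}
0\le g(y)\le w(1/\min\{y,1-y\}).
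\end{equation}
Then $0\le F(I)\le w(|I|)$, and $f_0\le w(M_r)$ is integrable.

Let $\tilde F(I)=G(I)+\bar f(I)$. This equals $F(I)$ if $I$ is active and $\bar f(I)$ otherwise, so it is non-negative and integrable. Since $\bar f(I_k)$ is the mean of $\bar f$ over the two halves,
\[
D_k=\tilde F(I_k)-\tfrac12\tilde F(I_{k-1})-\tfrac12\tilde F(I_k^*).
\]
By stationarity, and because $\tilde F(I_0)=f_0$,
\begin{equation}
\label{eq:telescope}
\sum_{k=1}^{l}\E[D_k]=\E[\tilde F(I_l)]-\E[f_0]\ge-\E[f_0].
\end{equation}

If $I_k$ is inactive, so are its halves, and $D_k=0$. If both halves are active, $D_k\le0$ by convexity. In the remaining case $I_k$ is active, at least one half is not, and $D_k\le w(2^k)$. With $e_k=\Pr[I_k\text{ inactive}]$, this case has probability at most $2(e_{k-1}-e_k)$. Now $e_{k-1}-e_k$ is the probability that $I_k$ is the first active interval in $I_0,I_1,\ldots$, and the length of that interval is less than $2M_R$. Therefore
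\[
\sum_k\E[\max\{D_k,0\}]\le2\sum_kw(2^k)(e_{k-1}-e_k)\le2\E[w(2M_R)]<\infty .
\]
Together with \eqref{eq:telescope}, this shows that $\sum_k\E[|D_k|]<\infty$. Given the observations, $k\le\kappa$ has probability $\pi_k$. Hence $\hat\theta$ is integrable, and
\[
\E[\hat\theta]=\E[f_0]+\sum_k\E[D_k]=\lim_l\E[\tilde F(I_l)].
\]

To identify the limit, extend the sequence to a two-sided stationary one, and let $\ell_i$ be the length of the run that contains position $i$. Its forward and backward parts are both distributed as $\nu$, so $\E[w(3\ell_i)]<\infty$. The number of runs that meet an interval $I$ is at least $\sum_{i\in I}1/\ell_i$. If $I$ contains both symbols, this number is at most three times the count of the rarer symbol. Thus
\begin{equation}
\label{eq:runs}
\min\{\bar X(I),1-\bar X(I)\}\ge\frac1{|I|}\sum_{i\in I}\frac1{3\ell_i}.
\end{equation}
By the ergodic theorem $0<\bar X_\infty<1$, and so $\tilde F(I_l)\to g(\bar X_\infty)$, almost surely. The function $y\mapsto w(1/y)$ is convex and decreasing, so \eqref{eq:growth} and \eqref{eq:runs} give
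\[
0\le\tilde F(I)\le\bar f(I)+\frac1{|I|}\sum_{i\in I}w(3\ell_i).
\]
Averages of identically distributed integrable variables are uniformly integrable. It follows that $\E[\tilde F(I_l)]\to\E[g(\bar X_\infty)]$.
\end{proof}

The condition on $\nu$ is not an artefact of the construction.

\begin{proposition}
\label{prop:runs}
Let $\omega:\mathbb N\to[0,\infty)$ be non-decreasing, with $\omega(n)/w(n)\to0$. No sequential estimator is unbiased for $\theta$ under all stationary ergodic laws with $0<p<1$ and $\E[\omega(\nu)]<\infty$.
\end{proposition}

\begin{proof}
Suppose that $(N,T)$ is such an estimator, and let $\E_p$ refer to i.i.d.\ observations. Since $\E_p[\nu]=p/q+q/p$ and $w$ is concave, $1+\E_p[\omega(\nu)]=o(g(p))$ as $p\to1$. Also $\E_p[|T|]\ge g(p)$. There are thus $p_k\in(0,1)$ and $n_k\in\mathbb N$ such that, with $W_k=\E_{p_k}[\omega(\nu)]$,
\[
\E_{p_k}[|T|;\,N\le n_k]\ge4^k(1+W_k),\qquad k\ge1.
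\]

A word of type $k$ is formed by drawing $2n_k$ independent symbols with parameter $p_k$, and adding at each end a symbol different from its neighbour. Let $c_k=2^{-k}/(1+W_k)$ and $c=\sum_kc_k\le1$. Concatenate independent words, choosing type $k$ with probability proportional to $c_k/(2n_k+2)$, and take the stationary version of the resulting sequence. It is ergodic, being a function of an irreducible positive recurrent Markov chain, and it has $0<p<1$. The first observation falls in a word of type $k$ with probability $c_k/c$, at a uniformly distributed position.

Runs that involve an added symbol have length at most $2$. Hence $\E[\omega(\nu)]\le\omega(2)+\sum_kc_kW_k/c<\infty$. On the other hand, given the type $k$, the first observation is one of the first $n_k$ drawn symbols with probability at least $1/4$. In that case $X_1,\ldots,X_{n_k}$ are i.i.d.\ with parameter $p_k$. Therefore $\E[|T|]\ge\sum_kc_k4^k(1+W_k)/4=\infty$, a contradiction.
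\end{proof}

\section{Guaranteed accuracy for log odds}
\label{sec:accuracy}

In this section $\theta=\phi$ and $h=1-H$. For an interval $I$, let
\begin{equation}
x(I)=|I|pq,\qquad Z(I)=\frac{\bar X(I)-p}{pq}.
\end{equation}
Thus $Z(I)$ is the linear term in the expansion of $F(I)-\phi$. Let $n_r=\lceil r/(pq)\rceil$ and $Z_i=Z((i,i+n_r])$. The variable $Z_0$ serves as a benchmark: it is the linearized error of a fixed sample whose size is chosen knowing $p$. By \eqref{eq:class}, $\|Z_0\|_2\le Kr^{-h}$.

\begin{theorem}
\label{th:accuracy}
Assume \eqref{eq:threshold}. There are constants $\eta=\eta(s,H)>0$ and $C=C(K,s,H)$ such that, for all $r,L\ge2$ and every law in $\cP(K,s,H)$,
\begin{align}
\E[\hat\phi]&=\phi,\label{eq:mean}\\
\|\hat\phi-\phi-Z_0\|_2&\le Cr^{-h}\bigl(L^{-1/4}+L^{3/4}r^{-\eta}\bigr),\label{eq:error}\\
\E[N]&\le\frac r{pq}\bigl(1+Cr^{-\eta}+CL^{-\eta}\bigr).\label{eq:size}
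\end{align}
In particular, if $L=2+\log r$ and $r\to\infty$, then uniformly over the class
\begin{equation}
\label{eq:guarantee}
\Var[\hat\phi]\le(K^2+o(1))\,r^{-2h},\qquad \E[N]\le(1+o(1))\,\frac r{pq}.
\end{equation}
\end{theorem}

Three lemmas precede the proof. Since $\cP(K,s,H)\subset\cP(K,4,H)$ for $s>4$, it can be assumed that $s\le4$. Condition \eqref{eq:threshold} then gives
\[
a:=hs>1\ge2h,\qquad 2<s\le4 .
\]
From here on, $C$ denotes constants that depend only on $K$, $s$, $H$ and, where one appears, the order of a moment. The constant $\eta>0$ may be decreased from line to line. It will be used repeatedly that
\begin{equation}
\label{eq:Z}
\E[|Z(I)|^s]\le K^sx(I)^{-a}\ \text{ if }x(I)\ge1,\qquad \E[|Z(I)|]\le2\ \text{ for every }I.
\end{equation}

\begin{lemma}
\label{lem:elementary}
Write $x$, $Z$, $m$, $F$ for the quantities associated with an interval. Then
\begin{equation}
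\label{eq:m}
x(1-|Z|)\le m\le x(1+|Z|).
\end{equation}
If $m>0$, then
\begin{align}
|F-\phi|&\le2\log(1+|Z|)+\log^+(x/m),\label{eq:Flog}\\
(F-\phi-Z)^2&\le C|Z|^s\bigl(1+\log^+(x/m)\bigr)^2.\label{eq:Frem}
\end{align}
\end{lemma}

\begin{proof}
Let $u=\bar X/p=1+qZ$ and $v=(1-\bar X)/q=1-pZ$. Then $m/x=uv=1+(q-p)Z-pqZ^2$. This gives \eqref{eq:m}, because $|q-p|+pq\le1$ and the lower bound is trivial for $|Z|>1$. Next, $|F-\phi|=|\log(u/v)|=\log(\max\{u,v\}^2/(uv))$, which gives \eqref{eq:Flog}. For $|Z|\le1/2$, Taylor's formula yields $|F-\phi-Z|\le Z^2$, and \eqref{eq:Frem} follows from $s\le4$. For $|Z|>1/2$ it follows from \eqref{eq:Flog} and $s\ge2$.
\end{proof}

The next lemma is a standard chaining bound \citep{Moricz76}, arranged so that the constant does not depend on $p$.

\begin{lemma}
\label{lem:max}
For every $l\in\mathbb N$, $\bigl\|\max_{n\le l}|S_n-np|\bigr\|_s\le C(1+lpq)^H$.
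\end{lemma}

\begin{proof}
Let $\ell=\lceil1/(pq)\rceil$, and let $d\ge0$ be the least integer with $2^d\ell\ge l$, so that $2^d\le2(1+lpq)$. Each interval $(0,j\ell]$ with $j\le2^d$ is a disjoint union of dyadic blocks, with at most one of each length $2^e\ell$, $0\le e\le d$. There are $2^{d-e}$ blocks of that length. By \eqref{eq:class}, the maximum over multiples of $\ell$ has norm at most
\[
\sum_{e=0}^d2^{(d-e)/s}K2^{(e+1)H}\le C2^{dH},
\]
since $H>1/s$. Both $S_n$ and $n-S_n$ are monotone in $n$. Hence passing to all $n$ adds at most $\ell\min\{p,q\}\le3$.
\end{proof}

\begin{lemma}
\label{lem:base}
The initial estimate satisfies
\begin{gather}
\|N_0\|_t\le Cn_r\ \ (1\le t<a),\qquad \|f_0-\phi\|_t\le C\ \ (1\le t<\infty),\label{eq:basemoments}\\
\|f_0-\phi-Z_0\|_2\le Cr^{-h-\eta},\qquad \E[N_0]\le\frac r{pq}(1+Cr^{-\eta}).\label{eq:basefine}
\end{gather}
\end{lemma}

\begin{proof}
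If $npq\ge2r$ and $N_0>n$, then $|Z((0,n])|>1/2$ by \eqref{eq:m}. Thus $\Pr[N_0>n]\le C(npq)^{-a}$ for such $n$, which proves the first bound in \eqref{eq:basemoments}. Let $Z^*=\sup_n|Z((0,n])|$. The maximal ergodic inequality, applied to $|X_i-p|/(pq)$, gives $\Pr[Z^*>y]\le2/y$. By \eqref{eq:Flog},
\[
|f_0-\phi|\le2\log(1+Z^*)+\log^+(N_0pq/r).
\]
Both terms have uniformly exponential tails, which proves the second bound.

In view of \eqref{eq:basemoments}, it suffices to prove \eqref{eq:basefine} for large $r$. Let $\delta=r^{-(a-1)/(2s)}$, and assume $\delta\le1/2$. Put $n_-=\lfloor(1-\delta)r/(pq)\rfloor$ and $n_+=\lceil(1+\delta)r/(pq)\rceil$. Let $\Gamma$ be the event that $|Z((0,n_-])|$ and $|Z((0,n_+])|$ are both at most $\delta/2$. By \eqref{eq:Z} and \eqref{eq:m},
\[
\Pr[\Gamma^c]\le C\delta^{-s}r^{-a}=Cr^{-(a+1)/2},\qquad n_-<N_0\le n_+\ \text{ on }\Gamma.
\]
Hölder's inequality gives $\E[N_0]\le n_++\|N_0\|_t\Pr[\Gamma^c]^{1-1/t}$ for $1<t<a$. This is the bound on $\E[N_0]$.

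Let $W=\max_{n_-\le n\le n_+}|Z((0,n])-Z_0|$. From the identity
\[
Z((0,n])-Z_0=\frac{(S_n-np)-(S_{n_r}-n_rp)}{npq}+\Bigl(\frac{n_r}n-1\Bigr)Z_0
\]
and Lemma~\ref{lem:max}, applied from the origin $n_-$, it follows that
\[
\|W\|_s\le C\bigl((\delta r)^H/r+\delta r^{-h}\bigr)\le C\delta^Hr^{-h}.
\]
On $\Gamma$, the interval $(0,N_0]$ has $x/m\le2$. By \eqref{eq:Frem},
\[
\E[(f_0-\phi-Z_0)^2;\Gamma]\le C\E[(|Z_0|+W)^s]+2\E[W^2]\le C\bigl(r^{-a}+\delta^{2H}r^{-2h}\bigr).
\]
On $\Gamma^c$, Hölder's inequality and \eqref{eq:basemoments} give, for any $t>1$,
\[
\E[(f_0-\phi-Z_0)^2;\Gamma^c]\le C\Pr[\Gamma^c]^{1/t}+Cr^{-2h}\Pr[\Gamma^c]^{1-2/s}.
\]
Choose $t<(a+1)/2$. Since $a>1\ge2h$ and $s>2$, all four terms are at most $Cr^{-2h-2\eta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:accuracy}]
By \eqref{eq:Z}, $\bar X_\infty=p$. Also $\nu\ge n$ implies $|Z((0,n])|\ge1$, so $\nu$ has polynomially decaying tails. Thus \eqref{eq:mean} follows from Theorem~\ref{th:unbiased}.

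Let $x_k=2^kpq$, $\psi_k=\psi(m(I_{k-1})/R)$ and $V_k=\E[D_k^2\psi_k]$. The variable $\ind\{k\le\kappa\}D_k/\pi_k$ has second moment $V_k/\varepsilon$. By Minkowski's inequality,
\begin{equation}
\label{eq:minkowski}
\|\hat\phi-f_0\|_2\le L^{3/4}\sum_kV_k^{1/2}.
\end{equation}
Fix $b$, $t$ and $a'$, depending only on $s$ and $H$, such that
\[
t>1,\qquad 1<b<a'<a/t,\qquad bt<s.
\]
Then $\psi(y)\le C(1+y)^b$. By \eqref{eq:Z}, \eqref{eq:Flog} and \eqref{eq:basemoments}, every moment norm of $G(I)$ is at most $C(1+\log^+x(I))$. Hence, for any variable $Y\ge0$,
\begin{equation}
\label{eq:holder}
\E[D_k^2Y]\le C(1+\log^+x_k)^2\,\|Y\|_t .
\end{equation}
The sum in \eqref{eq:minkowski} is split into three ranges.

\emph{Short windows: $x_k\le R/2$.} If this range is not empty, let $j$ be its largest index, so that $x_j>R/4\ge1$. The term $D_k$ vanishes outside the event $B_k=\{m(I_k)\ge R\}$, whose probability is at most $x_k/R$. On $B_k$, \eqref{eq:m} and the monotonicity of $m$ give $|Z(I_j)|\ge1$ and $\psi_k\le C|Z(I_j)|^b$. By \eqref{eq:Z}, used directly and through Hölder's inequality,
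\[
\E[\psi_k^t;B_k]\le C\min\bigl\{R^{-a},\ (x_k/R)^{1-bt/s}\bigr\}.
\]
The second expression decreases geometrically as $k$ goes down from $j$. Using \eqref{eq:holder},
\begin{equation}
\label{eq:short}
\sum_{x_k\le R/2}V_k^{1/2}\le CR^{-a/(2t)}(\log R)^2\le CR^{-a'/2}.
\end{equation}

For the other two ranges $x_k>R/2$. Let $Z'=Z(I_{k-1})$, $Z''=Z(I_k^*)$ and $Z^\vee=\max\{|Z'|,|Z''|\}$. By \eqref{eq:Z} and \eqref{eq:m},
\[
\E[(Z^\vee)^s]\le Cx_k^{-a},\qquad \psi_k\le C(x_k/R)^b(1+Z^\vee)^b .
\]
On $\{Z^\vee>1/2\}$ one has $(1+Z^\vee)^{bt}\le C(Z^\vee)^s$. Applying \eqref{eq:holder} on that event,
\begin{equation}
\label{eq:Vk}
V_k\le C(x_k/R)^b\bigl(x_k^{-a'}+\E[D_k^2;\,Z^\vee\le1/2]\bigr).
\end{equation}

\emph{Long windows: $x_k>4R$.} If $Z^\vee\le1/2$, then $I_k$ and both halves are active, by \eqref{eq:m}. The terms in $\bar f$ cancel in $D_k$. So do the linear terms, because $Z(I_k)=(Z'+Z'')/2$. Therefore $D_k^2\le C(Z^\vee)^s$ by \eqref{eq:Frem}. Since $a>a'>b$, \eqref{eq:Vk} gives
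\begin{equation}
\label{eq:long}
\sum_{x_k>4R}V_k^{1/2}\le C\sum_{x_k>4R}(x_k/R)^{b/2}x_k^{-a'/2}\le CR^{-a'/2}.
\end{equation}

\emph{Intermediate windows: $R/2<x_k\le4R$.} There are at most three such $k$. The intervals that enter $D_k$ have $R/4<x(I)\le4R$, and by stationarity it suffices to consider $I=(0,n]$. When $I$ is active,
\[
G(I)=\bigl(F(I)-\phi-Z(I)\bigr)+\Bigl(Z(I)-\frac1n\sum_{i=0}^{n-1}Z_i\Bigr)-\frac1n\sum_{i=0}^{n-1}(f_i-\phi-Z_i).
\]
On that event $x/m\le4$, so the first term contributes at most $CR^{-a/2}$ in $L^2$, by \eqref{eq:Frem}. The third contributes at most $Cr^{-h-\eta}$, by \eqref{eq:basefine}. The second is an edge effect, equal to
\[
\frac1{n_r\,x(I)}\sum_{l=0}^{n_r-1}\Bigl(\sum_{i=1}^{l}(X_i-p)-\sum_{i=n+1}^{n+l}(X_i-p)\Bigr).
\]
By Lemma~\ref{lem:max}, its norm is at most $Cr^H/R=Cr^{-h}/L$. In this range \eqref{eq:Vk} thus gives
\begin{equation}
\label{eq:middle}
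V_k^{1/2}\le C\bigl(R^{-a'/2}+r^{-h}/L+r^{-h-\eta}\bigr).
\end{equation}
As $a'/2>h$ and $R\ge r$, the bound \eqref{eq:error} follows from \eqref{eq:basefine}, \eqref{eq:minkowski}, \eqref{eq:short}, \eqref{eq:long} and \eqref{eq:middle}.

It remains to bound the sample size. From \eqref{eq:estimator},
\begin{equation}
\label{eq:costsplit}
\E[N]\le\E[N_0]+\sum_{k\ge1}2^k\E[\pi_k]+\sum_{k\ge1}\E[N_{2^k};\,\kappa=k].
\end{equation}
For all $k$, $\pi_k\le\varepsilon$. For $x_k>4R$, $m(I_{k-1})\ge x_k/4$ unless $|Z'|>1/2$, and so
\begin{equation}
\label{eq:Epi}
x_k\E[\pi_k]\le\varepsilon\Bigl(\frac{4R}{(1+\log(x_k/(4R)))^2}+Cx_k^{1-a}\Bigr).
\end{equation}
The first sum in \eqref{eq:costsplit} is therefore at most $C\varepsilon R/(pq)=CL^{-1/2}r/(pq)$.

The event $\kappa=k\ge1$ requires $\pi_{k+1}<U\le\varepsilon$, hence $m(I_k)>R$. It also requires $U\le\pi_k$. These facts and \eqref{eq:Epi} give
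\[
\Pr[\kappa=k]\le C\varepsilon\min\{x_k/R,\ R/x_k\}.
\]
For a fixed $t_0\in(1,a)$, Hölder's inequality, stationarity and \eqref{eq:basemoments} bound the second sum in \eqref{eq:costsplit} by
\[
\|N_0\|_{t_0}\sum_k\Pr[\kappa=k]^{1-1/t_0}\le Cn_r\,\varepsilon^{1-1/t_0}.
\]
With \eqref{eq:basefine}, this proves \eqref{eq:size}. Finally, \eqref{eq:guarantee} follows from \eqref{eq:error}, \eqref{eq:size} and $\|Z_0\|_2\le Kr^{-h}$.
\end{proof}

According to \eqref{eq:guarantee}, a target variance $A$ is met over the whole class with $r=(1+o(1))(K^2/A)^{1/(2h)}$ as $A\to0$. With $L=2+\log r$, the class enters only through this choice of $r$. If the class has been misjudged the guarantee may fail, but the estimator remains unbiased under the conditions of Theorem~\ref{th:unbiased}. Taking $L$ as a small power of $r$ makes the $o(1)$ terms decay polynomially.

The trade-off between accuracy and sample size can be compared with Wolfowitz's bound. For i.i.d.\ observations and under its regularity conditions, the bound states that an unbiased estimator of $\phi$ has $\Var[\hat\phi]\E[N]\ge1/(pq)$ \citep{Wolfowitz47,DeGroot59}. Let $H=1/2$ and $s>2$, and let $d=\Var[S_{n_r}]/(n_rpq)$ be the variance inflation of the actual law. Then $\|Z_0\|_2^2\le d/r$, and Theorem~\ref{th:accuracy} with $L=2+\log r$ gives
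\begin{equation}
\label{eq:efficiency}
pq\Var[\hat\phi]\E[N]\le d+o(1),
\end{equation}
uniformly over the class. For i.i.d.\ observations $d=1$, so the efficiency tends to $1$ uniformly in $p$. Protection against dependence thus has no first-order cost when there is no dependence.

Nor can the factor $d$ be improved in general. For an integer $d$, repeat each term of an i.i.d.\ sequence $d$ times, with a uniformly random phase. The variance inflation is at most $d$, and $N$ observations reveal at most $N/d+2$ independent symbols. Wolfowitz's bound then gives $pq\Var[\hat\phi](\E[N]/d+2)\ge1$, which matches \eqref{eq:efficiency} to first order.

\section{Necessity of the condition on dependence}
\label{sec:limits}

The converse to Theorem~\ref{th:accuracy} uses only the curvature of the function to be estimated, and only very simple laws. In a \emph{two-state hidden Markov model}, the observations are independent given a stationary two-state Markov chain that specifies their success probabilities. The i.i.d.\ laws are included as a degenerate case.

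\begin{theorem}
\label{th:converse}
Let $J\subset(0,1)$ be a compact interval of positive length, on which $g$ has a continuous, non-vanishing second derivative. Let $s\ge2$ and $\min\{3/4,\,1-1/s\}\le H<1$. There is $K_0=K_0(s,J)$ such that, for $K\ge K_0$, no sequential estimator has both of the following properties.
\begin{enumerate}
\item[(i)] It is unbiased for $g(p)$, with uniformly bounded variance, over the two-state hidden Markov models in $\cP(K,s,H)$ with $p\in J$.
\item[(ii)] Its average sample size is finite for every i.i.d.\ law with $p\in J$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $(N,T)$ has both properties. Then $\E[T^2]\le V$ under the laws in (i), for some constant $V$. A subscript $y$ on $\E$ or $\Pr$ refers to the i.i.d.\ law with parameter $y$. Let $h=1-H$.

\emph{The models.} Given $u,v\in J$, $\alpha\in(0,1)$ and $n\in\mathbb N$, let $B_1$ equal $u$ with probability $\alpha$ and $v$ otherwise. At each later step, $B_i$ is drawn afresh from the same distribution with probability $1/n$, and equals $B_{i-1}$ otherwise. Let $X_i=\ind\{U_i\le B_i\}$, where the $U_i$ are independent uniform variables. The mean is $p=\alpha u+(1-\alpha)v$. The parameters are chosen as follows, with $n\to\infty$.
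\begin{enumerate}
\item[(a)] If $h\le1/s$, take $\alpha=1/n$ and fixed $u\ne v$.
\item[(b)] Otherwise $h\le1/4$. Take $\alpha=1/2$, $u=p_0+n^{-1/4}$ and $v=p_0-n^{-1/4}$, where $p_0$ is an interior point of $J$ at which $y\mapsto\E_y[N]$ is continuous.
\end{enumerate}
The point $p_0$ exists by Baire's theorem, because $\E_y[N]$ is a finite pointwise limit of the polynomials $\E_y[\min\{N,l\}]$. In both cases,
\begin{equation}
\label{eq:zeta}
\zeta(l):=\limsup_{n\to\infty}\bigl(\E_u[(N-l)^+]+\E_v[(N-l)^+]\bigr)\to0\quad\text{as }l\to\infty.
\end{equation}
In case (b) this holds because $\E_y[(N-l)^+]=\E_y[N]-\E_y[\min\{N,l\}]$ is continuous at $p_0$.

These models belong to the class. In both cases $\|B_1-p\|_s\le2n^{-h}$. The Marcinkiewicz--Zygmund inequality, applied given the chain, yields $\|\sum_{i\le l}(X_i-B_i)\|_s\le C_sl^{1/2}$. The redrawing times cut $(0,l]$ into segments of lengths $\ell_1,\ell_2,\ldots$, on which $B_i$ takes independent values. The same inequality, applied given these times, yields
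\[
\Bigl\|\sum_{i\le l}(B_i-p)\Bigr\|_s\le C_sn^{-h}\Bigl\|\sum_j\ell_j^2\Bigr\|_{s/2}^{1/2}.
\]
Here $\sum_j\ell_j^2$ is the sum, over $i\le l$, of the length of the segment that contains $i$. That length is at most $l$, and it is dominated by the sum of two geometric variables with mean $n$. The right-hand side is thus at most $C_sn^{-h}(l\min\{l,n\})^{1/2}\le C_sl^H$. As $pq$ is bounded below on $J$, \eqref{eq:class} holds for $K\ge K_0(s,J)$. The same applies to the i.i.d.\ laws with parameter in $J$.

\emph{A discrepancy in the means.} Let $X_i'=\ind\{U_i\le B_1\}$, and let $(N',T')$ be the result of applying the estimator to this sequence, with the same $U$. Given $B_1$, the sequence is i.i.d. Hence $\E[T'^2]\le V$ and
\[
\E[T']-\E[T]=\alpha g(u)+(1-\alpha)g(v)-g(\alpha u+(1-\alpha)v).
\]
In case (a) this is asymptotic to $(g(u)-g(v)-g'(v)(u-v))/n$. In case (b) it is asymptotic to $g''(p_0)n^{-1/2}/2$. Neither coefficient is zero. With $\beta=\alpha/n$, there is therefore $c_0>0$ such that
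\begin{equation}
\label{eq:gap}
|\E[T']-\E[T]|\ge c_0\,\beta^{1/2}\quad\text{for large }n.
\end{equation}

\emph{The discrepancy cannot be produced.} Let $\tau=\min\{i:B_i\ne B_1\}$. The two sequences agree before time $\tau$. Thus the events $\{N\ge\tau\}$ and $\{N'\ge\tau\}$ coincide, and $T=T'$ outside them. For each $i$ and each $y\in\{u,v\}$,
\begin{equation}
\label{eq:tau}
\Pr[\tau=i,\,B_1=y]\le\alpha(1-\alpha)/n\le\beta .
\end{equation}
Fix integers $l\le l'$. The event $\{N\ge\tau\}$ is contained in the union of
\[
E_1=\{\tau\le l,\ N\le l'\},\qquad E_2=\{l<\tau\le N'\},\qquad E_3=\{\tau\le l,\ N>l'\}.
\]

The expectation of $|T|\ind\{N\le l'\}$ given the first $l'$ observations takes finitely many values. All are finite, because $T$ is integrable under an i.i.d.\ law. By \eqref{eq:tau}, $\E[|T|;E_1]=O(\beta)$.

Given $B_1$, the variables $N'$ and $\tau$ are independent. By \eqref{eq:tau},
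\[
\Pr[E_2]\le\beta\bigl(\E_u[(N-l)^+]+\E_v[(N-l)^+]\bigr).
\]

For $E_3$, condition on $B_1$ and on $\tau=i\le l$. A further redrawing occurs by time $l'$ with probability at most $l'/n$. If none occurs, the law of the first $l'$ observations has density at most $c^l$ with respect to the i.i.d.\ law with parameter $B_\tau$, where $c=\max_{y\in J}1/\min\{y,1-y\}$. Hence
\[
\Pr[E_3]\le\beta l\bigl(c^l\,{\Pr}_u[N>l']+c^l\,{\Pr}_v[N>l']+2l'/n\bigr).
\]

By the Cauchy--Schwarz inequality on $E_2\cup E_3$,
\[
\limsup_{n\to\infty}\beta^{-1/2}\E[|T|;\,N\ge\tau]\le\bigl(V\zeta(l)+Vlc^l\zeta(l')\bigr)^{1/2}.
\]
Letting $l'\to\infty$ and then $l\to\infty$, \eqref{eq:zeta} shows that $\E[|T|;N\ge\tau]=o(\beta^{1/2})$. The same argument applies to $(N',T')$; the bound for $E_3$ then follows directly from the conditional independence of $N'$ and $\tau$. Therefore $|\E[T']-\E[T]|=o(\beta^{1/2})$, which contradicts \eqref{eq:gap}.
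\end{proof}

Theorem~\ref{th:converse} applies to the log odds with $J=[1/5,2/5]$. Together with Theorem~\ref{th:accuracy} it establishes the criterion \eqref{eq:threshold}, boundary cases included. It also applies to the odds, for which bounded relative variance implies bounded variance on $J$.

The obstruction is due to unbiasedness. If $p$ is known to lie in $J$, applying $g$ to the sample mean, clipped to $J$, attains any target mean-square error over $\cP(K,s,H)$ with a fixed sample size, for every $H<1$. The two parts of \eqref{eq:threshold} reflect the two cases in the proof. The bound $1-1/s$ comes from rare, large changes in the local success rate. The bound $3/4$ comes from persistent small changes, which act through their square. The same value marks the change in behaviour of quadratic functionals of long-memory Gaussian sequences \citep{Taqqu75}.

\section{Discussion and further work}
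\label{sec:discussion}

Independence is not what makes unbiased estimation of the log odds with guaranteed accuracy possible. For a stationary ergodic sequence, exact unbiasedness needs only a logarithmic moment of the initial run. Over the classes \eqref{eq:class} with $K$ large enough, a variance guarantee at finite average cost can be added precisely when \eqref{eq:threshold} holds. One estimator serves for all these classes and for all $p$.

The results also cover the two forms of dependence mentioned by \citet{Mendo24}. Stationary Markov chains with correlation bounded away from $\pm1$ fall under Theorem~\ref{th:accuracy}. An infinite exchangeable sequence is i.i.d.\ given $\bar X_\infty$. If $0<\bar X_\infty<1$ almost surely, Theorem~\ref{th:accuracy} applies conditionally, with the log odds of $\bar X_\infty$ as target. The log odds of the overall mean $\E[\bar X_\infty]$ cannot be estimated without bias in that model, because the expectation of an estimator is affine under mixtures of laws.

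Some limitations should be stated. The constants in Theorem~\ref{th:accuracy} have not been evaluated, and they will be far from those of \citet{Mendo24}, whose estimator is preferable when independence is certain. Explicit constants would be needed to turn a given target into a numerical value of $r$. Stationarity is required from the first observation, so the method does not remove the initialization bias of a simulation. First-order optimality has been discussed only for $H=1/2$.

For the odds, unbiasedness and the necessity of \eqref{eq:threshold} have been proved, but a guarantee on relative variance has not. A long run inflates an estimate of the odds linearly, rather than logarithmically, so a stronger condition can be expected. Finding it is a natural next problem. Another is to extend the construction to relative risks and odds ratios, estimated from two sequences that may depend on each other as well as on their own past.

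\begin{thebibliography}{99}

\bibitem[Blanchet and Glynn(2015)]{Blanchet15}
J.~H. Blanchet and P.~W. Glynn (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. \emph{Proc. Winter Simulation Conference}, 3656--3667.

\bibitem[Blanchet et~al.(2019)]{Blanchet19}
J.~H. Blanchet, P.~W. Glynn and Y.~Pei (2019). Unbiased multilevel Monte Carlo: stochastic optimization, steady-state simulation, quantiles, and other applications. arXiv:1904.09929.

\bibitem[Chopin et~al.(2024)]{Chopin24}
N.~Chopin, F.~R. Crucinio and S.~S. Singh (2024). Towards a turnkey approach to unbiased Monte Carlo estimation of smooth functions of expectations. arXiv:2403.20313.

\bibitem[DeGroot(1959)]{DeGroot59}
M.~H. DeGroot (1959). Unbiased sequential estimation for binomial populations. \emph{Ann. Math. Statist.} 30, 80--101.

\bibitem[Glynn and Rhee(2014)]{Glynn14}
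P.~W. Glynn and C.-H. Rhee (2014). Exact estimation for Markov chain equilibrium expectations. \emph{J. Appl. Probab.} 51A, 377--389.

\bibitem[Glynn and Whitt(1992)]{Glynn92}
P.~W. Glynn and W.~Whitt (1992). The asymptotic validity of sequential stopping rules for stochastic simulations. \emph{Ann. Appl. Probab.} 2, 180--198.

\bibitem[Haldane(1945)]{Haldane45}
J.~B.~S. Haldane (1945). On a method of estimating frequencies. \emph{Biometrika} 33, 222--225.

\bibitem[Jacob et~al.(2020)]{Jacob20}
P.~E. Jacob, J.~O'Leary and Y.~F. Atchad\'e (2020). Unbiased Markov chain Monte Carlo methods with couplings. \emph{J. R. Stat. Soc. B} 82, 543--600.

\bibitem[Kahal\'e(2022)]{Kahale22}
N.~Kahal\'e (2022). Unbiased time-average estimators for Markov chains. arXiv:2209.09581.

\bibitem[Kingman(1968)]{Kingman68}
J.~F.~C. Kingman (1968). The ergodic theory of subadditive stochastic processes. \emph{J. R. Stat. Soc. B} 30, 499--510.

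\bibitem[Koskela et~al.(2025)]{Koskela25}
J.~Koskela, T.~Karvonen, K.~{\L}atuszy\'nski and D.~Span\`o (2025). A debiased Bernoulli factory and unbiased estimation of a probability. arXiv:2510.01941.

\bibitem[Lee and Valiant(2019)]{Lee19}
J.~C.~H. Lee and P.~Valiant (2019). Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. arXiv:1904.09228.

\bibitem[Lindqvist(1978)]{Lindqvist78}
B.~Lindqvist (1978). A note on Bernoulli trials with dependence. \emph{Scand. J. Statist.} 5, 205--208.

\bibitem[McLeish(2011)]{McLeish11}
D.~McLeish (2011). A general method for debiasing a Monte Carlo estimator. \emph{Monte Carlo Methods Appl.} 17, 301--315.

\bibitem[Mendo(2024)]{Mendo24}
L.~Mendo (2024). Estimating odds and log odds with guaranteed accuracy. arXiv:2404.17705.

\bibitem[Mendo(2025)]{Mendo25}
L.~Mendo (2025). Estimation of relative risk, odds ratio and their logarithms with guaranteed accuracy and controlled sample size ratio. arXiv:2503.04876.

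\bibitem[Mendo(2026)]{Mendo26}
L.~Mendo (2026). Efficient estimation of relative risk, odds ratio and their logarithms for rare events. arXiv:2604.04278.

\bibitem[M\'oricz(1976)]{Moricz76}
F.~M\'oricz (1976). Moment inequalities and the strong laws of large numbers. \emph{Z. Wahrsch. Verw. Gebiete} 35, 299--314.

\bibitem[Rhee and Glynn(2015)]{Rhee15}
C.-H. Rhee and P.~W. Glynn (2015). Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.} 63, 1026--1043.

\bibitem[Shao(1995)]{Shao95}
Q.-M. Shao (1995). Maximal inequalities for partial sums of $\rho$-mixing sequences. \emph{Ann. Probab.} 23, 948--965.

\bibitem[Taqqu(1975)]{Taqqu75}
M.~S. Taqqu (1975). Weak convergence to fractional Brownian motion and to the Rosenblatt process. \emph{Z. Wahrsch. Verw. Gebiete} 31, 287--302.

\bibitem[van Opheusden et~al.(2020)]{Opheusden20}
B.~van Opheusden, L.~Acerbi and W.~J. Ma (2020). Unbiased and efficient log-likelihood estimation with inverse binomial sampling. arXiv:2001.03985.

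\bibitem[Vihola(2018)]{Vihola18}
M.~Vihola (2018). Unbiased estimators and multilevel Monte Carlo. \emph{Oper. Res.} 66, 448--462.

\bibitem[Wang and Wang(2023)]{Wang23}
T.~Wang and G.~Wang (2023). Unbiased multilevel Monte Carlo methods for intractable distributions: MLMC meets MCMC. \emph{J. Mach. Learn. Res.} 24.

\bibitem[Wolfowitz(1947)]{Wolfowitz47}
J.~Wolfowitz (1947). The efficiency of sequential estimates and Wald's equation for sequential processes. \emph{Ann. Math. Statist.} 18, 215--230.

\end{thebibliography}

\end{document}
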